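# The Price of Local Least Squares in Heavy-Tailed Sparse Regression over Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse regression over a network can be protected against heavy-tailed noise in two ways. The agents can apply the Huber loss to individual residuals, as Xia, Wei, and Zhao propose, or they can keep their least-squares losses and combine them robustly. We determine the limits of both approaches. Let $m$ agents share $N$ samples equally, let the target in $\mathbb R^d$ be $s$-sparse, and let $\delta\le1/2$ be the failure probability. The noise has conditional mean zero, and its conditional variance has $L^2$-norm at most $v$. Our sharp results assume standard Gaussian covariates, $s\to\infty$, $d/s\to\infty$, and $\log(1/\delta)\ll s\log(d/s)\ll N/(1+m^{-1}\log(1/\delta))$. A suitably tuned Huber Lasso then has worst-case squared error $(2+o(1))vs\log(d/s)/N$, which no estimator can improve. For methods that use only the local least-squares losses, even with unlimited communication, the optimal squared error is larger by a factor asymptotically between $\delta^{-1/m}-2$ and $\delta^{-1/m}$. The upper bound comes from a reweighted Lasso and extends, up to constants, to well-conditioned sub-Gaussian covariates.**

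***Index Terms*—Distributed estimation, sparse regression, heavy tails, Huber loss, minimax lower bounds, sharp constants.**

## I. Introduction

Sparse linear regression is well understood under Gaussian noise. For standard Gaussian covariates and noise variance $v$, the minimax squared error is asymptotically $2vs\log(d/s)/N$ [2], and the corresponding critical tuning of the Lasso is known [3]. If the noise has only a finite variance, least squares becomes unreliable at high confidence. Already for a mean, its squared error at failure probability $\delta$ can grow like $1/\delta$ [4].

The Huber loss [5] with a diverging threshold repairs this, even for asymmetric noise [6], [7]. Minimax rates for heavy-tailed noise that depends on the covariates have also been obtained recently [8]. These results hold up to unspecified constants. The Gaussian constant is attainable under heavy tails for high-dimensional means [9], but we know of no such result for sparse regression with heteroscedastic noise.

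For distributed data, Huber regression was developed in [10] for the client-server architecture. Xia, Wei, and Zhao [1] treat the peer-to-peer architecture. They obtain squared error $O(s\log d/N)$ and report numerical gains over the network Lasso of [11].

A second line of work retains least squares within blocks of data and combines the blocks robustly. Medians of local Lasso estimates [12], [13] require each block to support estimation on its own, and they multiply the squared error by $\log(1/\delta)$. Median-of-means procedures [14], [15] reach the optimal order with about $s\log(ed/s)$ blocks. Medians and trimmed means of local gradients [16] follow the same principle. When the blocks are the agents, their number is dictated by the network. None of these works identifies the best accuracy possible with a given number of blocks.

This paper asks how far the accuracy in [1] can be improved, and how much of it can be kept without the Huber loss. The main contributions are as follows.

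- For standard Gaussian covariates and large $N$ and $d/s$, we prove that every method built on local least-squares losses has squared error at least about $\delta^{-1/m}-2$ times the Gaussian minimax error. The bound holds for every topology and aggregation rule.
- In the Gaussian regime of Assumption 2, we prove that the estimator of [1], with the true $\ell_1$-radius and a suitable threshold, attains the Gaussian minimax constant. The noise may be heavy-tailed, asymmetric, and heteroscedastic.
- We give a reweighted Lasso that loses only the factor $\delta^{-1/m}$ in that regime, under an additional sample-size condition. Its guarantee holds up to constants for the sub-Gaussian covariates of [1]. Thus about $\log(1/\delta)$ agents are necessary and sufficient for local least squares to reach the optimal order.

Section II formulates the problem, and Section III gives the lower bounds. Sections IV and V analyze the Huber estimator and the reweighted Lasso. Section VI concludes, and Appendix A contains the proofs.

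*Notation.* We write $\|u\|_\Sigma^2=u^\top\Sigma u$, and $f\ll g$ means $f/g\to0$. The support of $\theta^\star$ is $\mathcal S$. The positive constants $c,C$ may change between lines. Unless indicated otherwise, they depend only on $A_0,\beta_l,\beta_u$ in Assumption 1.

## II. Background and Problem Setup

### A. Background

There are $N=mn$ i.i.d. observations from
$$y=x^\top\theta^\star+\varepsilon,\qquad \theta^\star\in\mathbb R^d,\quad\|\theta^\star\|_0\le s.$$
Agent $i$ holds $n$ of them, stacked as $(X_i,y_i)$ with noise vector $\varepsilon_{(i)}$. The pooled design is $X$, and $i(j)$ is the agent holding sample $j$. The estimator of [1] is
$$\widehat\theta_{\rm H}\in\arg\min_{\|\theta\|_1\le R}\ \sum_{j=1}^N\ell_\alpha(y_j-x_j^\top\theta),\tag{1}$$
where $\ell_\alpha(u)=u^2/2$ for $|u|\le\alpha$ and $\ell_\alpha(u)=\alpha|u|-\alpha^2/2$ otherwise.

**Definition 1.** Let $Q_i(\theta)=\|y_i-X_i\theta\|_2^2/n$. An estimator is *least-squares-based* (LS-based) if it is a possibly randomized function of the functions $Q_1,\dots,Q_m$. Equivalently, it depends on the data only through the Gram matrices $[X_i\ y_i]^\top[X_i\ y_i]$.

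An LS-based algorithm may evaluate values, gradients, Hessians, and proximal maps of the $Q_i$. It may clip, trim, or reweight the results, and communicate without limit.

### B. Problem setup

*a) Data generation:* We use the model of [1].

**Assumption 1** (Data generation).

(i) *The eigenvalues of $\Sigma=\mathrm E(xx^\top)$ lie in $[\beta_l,\beta_u]\subset(0,\infty)$, and $\mathrm P(|u^\top\Sigma^{-1/2}x|\ge z)\le2e^{-z^2/A_0^2}$ for unit vectors $u$ and $z\ge0$.*

(ii) *$\mathrm E(\varepsilon\mid x)=0$, and $\sigma^2(x)=\mathrm E(\varepsilon^2\mid x)$ satisfies $\mathrm E\,\sigma^4(x)\le v^2$.*

*b) Performance measure:* Fix the law of $x$ and $\delta\in(0,1/2]$. Let $r_\delta(\widehat\theta)$ be the infimum of all $r$ such that
$$\mathrm P(\|\widehat\theta-\theta^\star\|_2^2>r)\le\delta$$
for every $s$-sparse $\theta^\star$ and every noise law in Assumption 1. The minimax quantile [17] is $\mathcal M_\delta=\inf_{\widehat\theta}r_\delta(\widehat\theta)$. Let $\mathcal M^{\rm LS}_\delta$ be the same infimum over LS-based estimators. All estimators may use $s,v,\delta$. Put
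$$D=2s\log(ed/s),\qquad r_*=vD/N,\qquad\Gamma=\delta^{-1/m}.$$

*c) Scaling:* Sharp upper bounds are proved in the following regime.

**Assumption 2** (Gaussian regime). *We have $x\sim\mathcal N(0,I)$, and the parameters vary so that $s\to\infty$, $d/s\to\infty$, and $\log(1/\delta)\ll D\ll N$.*

### C. Theoretical roadmap

Theorem 1 shows that a Gram matrix cannot distinguish one outlier from uniformly large Gaussian noise. Theorem 2 turns this into a lower bound. Theorems 3 and 4 give the upper bounds. Both rest on Lemma 1, a multiplier inequality that keeps the Gaussian constant when the noise depends on the covariates.

## III. Statistical Lower Bounds

**Theorem 1** (Reduction to Gaussian noise). *Let $x\sim\mathcal N(0,\Sigma)$ and $B\ge1$. There is a symmetric noise law of variance $v$, independent of $x$, such that for every $\theta^\star$, every LS-based $\widehat\theta$, and every Borel set $\mathcal A$,*
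$$\mathrm P(\widehat\theta\in\mathcal A)\ge(Be^{1/B})^{-m}\,\mathrm P_{Bv}(\widehat\theta\in\mathcal A).$$
*Here $\mathrm P_{Bv}$ refers to the model with independent $\mathcal N(0,Bv)$ noise.*

**Theorem 2** (Lower bounds). *Let $x\sim\mathcal N(0,I)$ and $\gamma\in(0,1/10]$. If $N$ and $d/s$ exceed a constant depending only on $\gamma$, then*
$$\mathcal M_\delta\ge(1-4\gamma)r_*,\qquad\mathcal M^{\rm LS}_\delta\ge(1-4\gamma)\max\{1,\Gamma-2\}\,r_*.$$
*Both bounds remain valid if the estimator is told $\|\theta^\star\|_1$.*

The pooled Lasso, which is the target of [11], depends only on $\sum_iQ_i$. Theorem 2 therefore applies to it with $m=1$ and gives the factor $1/\delta-2$. Keeping the local losses separate can help, but only down to $\delta^{-1/m}-2$.

## IV. Warm-Up: The Sharp Constant for Huber Regression

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. If $R=\|\theta^\star\|_1$ and*
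$$\frac{vN}{D}\ll\alpha^2\ll\frac{vN}{\log(1/\delta)},\tag{2}$$
*then $r_\delta(\widehat\theta_{\rm H})=(1+o(1))r_*$. A penalized version attains the same error without knowing $R$, so $\mathcal M_\delta=(1+o(1))r_*$.*

In this regime the accuracy of (1) cannot be improved by any constant factor. For fixed $v$, the choice $\alpha^2\asymp N/\log d$ made in [1] satisfies (2) when $\log(1/\delta)\ll\log d$. For $\delta=1/d$, condition (2) asks for a smaller threshold.

## V. Decentralized Robust Regression from Least-Squares Losses

### A. Optimization algorithm

Under the noise of Theorem 1, a given half of the agents appears to have variance $Bv$ with probability at least $(eB)^{-m/2}$, for even $m$. An argument that needs a majority of quiet agents thus leads to $\Gamma^2$. To reach $\Gamma$, the method must also exploit a quiet minority.

We weight each agent by the inverse of its residual variance, a classical idea [18] that has also been used for the Lasso [19]. An offset $\tau$ stops the weight from concentrating on too few samples.

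**Algorithm 1** Reweighted Network Lasso

**Input:** $s,v,\delta$, and constants $\gamma\in(0,1/10]$ and $a>0$.

Set $\theta=0$ and $\tau_*=\gamma v\Gamma/(1+\log\Gamma)$. Let $\tau$ be the smallest of $\tau_*,2\tau_*,4\tau_*,\dots$ that is at least $Nv+n\sum_iQ_i(0)$. Repeat:

1. Each agent computes $\omega_i=\tau/(\tau+Q_i(\theta))$.
2. Set $W=n\sum_i\omega_i$ and $\lambda=(1+4\gamma)a\sqrt{\tau WD/s}$.
3. Replace $\theta$ by a minimizer of $\frac n2\sum_i\omega_iQ_i(\cdot)+\lambda\|\cdot\|_1$.
4. If $\tau=\tau_*$, output $\widehat\theta_{\rm RW}=\theta$. Otherwise halve $\tau$.

The number of stages is logarithmic in the initial ratio $\tau/\tau_*$. Step 3 is an ordinary Lasso with rescaled local losses, which can be solved over any connected network, for example by [20]. We assume that it is solved exactly.

### B. Statistical guarantees

**Theorem 4.** *Suppose that Assumption 1 holds.*

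(i) *There are constants $a,C$, depending only on $A_0,\beta_l,\beta_u$, with the following property. If $\log(1/\delta)\le D$, $m\le2D$, and $N\ge C(1+\log\Gamma)D$, then Algorithm 1 with $\gamma=1/10$ satisfies*
$$r_\delta(\widehat\theta_{\rm RW})\le C\,\Gamma r_*.$$

(ii) *Suppose also that Assumption 2 holds, $m\ll D$, and $D\log\Gamma\ll N$. For fixed $\gamma$ and $a=1+3\gamma$, eventually*
$$r_\delta(\widehat\theta_{\rm RW})\le\big(1+C\gamma\log(1/\gamma)\big)\Gamma r_*.$$

No agent needs enough data to estimate $\theta^\star$ alone. Merging agents into groups removes the restrictions on $m$.

**Corollary 1.** *Under the conditions of Theorem 4(i), without the restriction on $m$ and with a larger $C$, we have $\mathcal M^{\rm LS}_\delta\le C\,\Gamma r_*$. Under Assumptions 1 and 2 and $D\log\Gamma\ll N$, for any $m$,*
$$(1-o(1))\max\{1,\delta^{-1/m}-2\}\le\frac{\mathcal M^{\rm LS}_\delta}{\mathcal M_\delta}\le(1+o(1))\,\delta^{-1/m}.\tag{3}$$

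The two sides agree asymptotically when $m^{-1}\log(1/\delta)$ tends to zero or infinity. For example, let $\delta=1/d$ in the regime of (3). If $m\ll\log d$, the Huber estimator beats the best LS-based method by the factor $(1+o(1))d^{1/m}$. If $m\gg\log d$, it has no first-order minimax advantage.

### C. Discussion of mini-batches and masked data

If each agent splits its data in advance into $k$ equal batches and uses their least-squares losses, all results apply with $mk$ in place of $m$.

Agents may also mask their records by multiplying $[X_i\ y_i]$ on the left by a secret Haar orthogonal or standard Gaussian matrix. The conditional law of the product depends only on the Gram matrix. Theorem 2 therefore covers every estimator computed from such data, including Huber regression. For orthogonal masks the Gram matrices can be recovered, so (3) gives the price of masking.

## VI. Conclusion

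In the Gaussian regime, the suitably tuned Huber estimator of [1] is minimax including its constant. Under the sample-size condition of Corollary 1, its advantage over all LS-based methods is $\delta^{-1/m}$, asymptotically up to an additive 2. We have not closed that additive gap, found sharp constants for correlated covariates, or bounded the communication cost of Algorithm 1.

## Appendix A: Proofs of Theoretical Results

### A. Proof of Theorem 1

Let $\varepsilon=0$ with probability $1-1/(nB)$. Otherwise, let $\varepsilon$ have a random sign and $\varepsilon^2\sim Bv\chi_n^2$. Its variance is $v$.

An agent has exactly one nonzero error with probability
$$B^{-1}\big(1-1/(nB)\big)^{n-1}\ge B^{-1}e^{-1/B}.$$
Condition on this happening at every agent. The vectors $\varepsilon_{(i)}$ remain independent of each other and of $X$, and $\|\varepsilon_{(i)}\|_2^2\sim Bv\chi_n^2$.

Let $O_i$ be independent Haar orthogonal matrices. Then $O_i\varepsilon_{(i)}\sim\mathcal N(0,BvI)$. Given $(O_i,\varepsilon_{(i)})$, the matrix $O_iX_i$ has the law of $X_i$. Hence the data $(O_iX_i,O_iy_i)_{i\le m}$ have law $\mathrm P_{Bv}$. They have the same Gram matrices as the original data, which proves the claim. ∎

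### B. Proof of Theorem 2

*a) Step 1. Gaussian noise:* The constant in this step is known [2]. We include a proof that allows $\|\theta^\star\|_1$ to be revealed.

Let the noise be $\mathcal N(0,\nu)$, and put $q=\lfloor d/s\rfloor$ and $\mu^2=2(1-\gamma)\nu\log q/N$, with $\mu>0$. In each of $s$ disjoint blocks of $q$ coordinates, independently set one uniformly chosen entry of $\theta^\star$ to $\mu$. All other entries are zero, so $\|\theta^\star\|_1$ is constant.

Reveal all blocks but one and subtract their contribution. Let $\Lambda_k$ be the likelihood ratio of position $k$ against the zero signal. If $k$ is the true position and $X^k$ is its column, then
$$\log\Lambda_k=\mu^2\|X^k\|_2^2/(2\nu)+\mu\langle X^k,\varepsilon\rangle/\nu.$$
By Chebyshev's inequality, $\mathrm P(\Lambda_k>q^{1-\gamma/2})\to0$ as $\min\{N,q\}\to\infty$. Changing measure on the complementary event shows that any guess of the position succeeds with probability at most $o(1)+q^{-\gamma/2}$.

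The posterior probabilities $\pi_k$ thus satisfy $\mathrm E\sum_k\pi_k^2\le\mathrm E\max_k\pi_k=o(1)$. Jensen's inequality, applied to each block, gives
$$\mathrm E\,\|\mathrm E(\theta^\star\mid X,y)\|_2^2=o(s\mu^2).$$

If $\|\widehat\theta-\theta^\star\|_2^2\le(1-\gamma)s\mu^2$, then $\langle u,\theta^\star\rangle\ge\sqrt{\gamma s}\,\mu$, where $u_k=|\widehat\theta_k|/\|\widehat\theta\|_2$ (and $u=0$ if $\widehat\theta=0$). The variable $\langle u,\theta^\star\rangle$ is nonnegative and has mean $o(\sqrt s\,\mu)$. By Markov's inequality, for large $N$ and $d/s$,
$$\mathrm P\big(\|\widehat\theta-\theta^\star\|_2^2>(1-3\gamma)\nu D/N\big)\ge1-\gamma/2.\tag{4}$$
Taking $\nu=v$ gives $\mathcal M^{\rm LS}_\delta\ge\mathcal M_\delta\ge(1-3\gamma)r_*$.

*b) Step 2. LS-based estimators:* Put $B=(1-\gamma)(\Gamma-2)$. If $B<1$, Step 1 suffices. Otherwise,
$$Be^{1/B}\le B+e-1\le(1-\gamma)\Gamma.$$
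Apply Theorem 1 and (4) with $\nu=Bv$. The squared error exceeds $(1-3\gamma)Br_*$ with probability at least $\delta(1-\gamma)^{-m}(1-\gamma/2)>\delta$. ∎

### C. Technical Lemmas

Call $\xi\in\mathbb R^N$ *admissible at level $\alpha_0$* if there is $\omega\in[0,1]^m$ such that $\xi_j=\omega_{i(j)}\varepsilon_j$ whenever $|\varepsilon_j|\le\alpha_0$. The other entries are arbitrary.

**Lemma 1.** *Suppose that Assumption 1 holds. Let $\mathcal U$ be a fixed set of at most $e^H$ unit vectors. The following bounds hold simultaneously for all $u\in\mathcal U$ and all $\xi$ admissible at level $K\sqrt{Nv/H}$.*

(i) *If $m\le H$ and $K=1$, then with probability at least $1-3e^{-2H}$,*
$$\langle\xi,Xu\rangle\le C\sqrt{H(\|\xi\|_2^2+Nv)}.$$

(ii) *Let $x\sim\mathcal N(0,I)$ and $\eta\in(0,1)$. There are $K,c_\eta>0$ depending only on $\eta$ such that, if $m\le c_\eta H$, then with probability at least $1-e^{-c_\eta H}$,*
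$$\langle\xi,Xu\rangle\le(1+\eta)\sqrt{2H(\|\xi\|_2^2+\eta Nv)}.$$

The proof uses exponential self-normalization, as in [21]. It also extracts a small subspace from Hermite coefficient tensors, a device used in learning theory [22].

*Proof.* Rescale the noise so that $Nv=H$. The level is then $K$. Put $\zeta=\varepsilon\mathbf 1\{|\varepsilon|\le K\}$ and $\widehat J=\{j:|\varepsilon_j|>K\}$. Let $f_k(x)=\mathrm E(\zeta^k\mid x)$. Then
$$|f_k(x)|\le K^{k-2}\sigma^2(x),\qquad k\ge1,\tag{5}$$
where the case $k=1$ uses $\mathrm E(\varepsilon\mid x)=0$.

*a) Step 1. Three general bounds:* For a unit vector $u$, the Cauchy–Schwarz inequality gives $|\mathrm E\,\zeta x^\top u|\le Cv/K$ and $\mathrm E|\zeta x^\top u|^k\le K^{k-2}v(C\sqrt k)^k$ for $k\ge2$. By Bernstein's inequality, for fixed $\omega$ and $u$, with probability at least $1-e^{-z}$,
$$\sum_j\omega_{i(j)}\zeta_jx_j^\top u\le C\big(H/K+\sqrt{Hz}+Kz\big).\tag{6}$$
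By linearity, uniformity in $\omega$ requires only a union bound over $\{0,1\}^m$.

Since $\mathrm P(|\varepsilon|>K)\le v/K^2$, Chernoff's bound gives
$$\mathrm P(|\widehat J|>z)\le e^{2H/K^2-z}.\tag{7}$$

For each $J\subset\{1,\dots,N\}$, let $\mathcal B_J$ be an event of probability at most $p$ that depends only on $X$ and $(\varepsilon_j)_{j\notin J}$. Conditioning on these variables and applying Cauchy–Schwarz,
$$\mathrm P(\mathcal B_{\widehat J})\le\sum_J\mathrm E\Big[\mathbf 1_{\mathcal B_J}\prod_{j\in J}\frac{\sigma^2(x_j)}{K^2}\Big]\le\sqrt p\,\Big(1+\frac v{K^2}\Big)^N\le\sqrt p\,e^{H/K^2}.\tag{8}$$
Below, $\mathcal B_J$ is empty when $J$ exceeds the stated size, and $X_J$ denotes the rows in $J$.

*b) Step 2. Proof of (i):* Use (6) with $z=4H$ and a union bound over $\omega$ and $u$. The indices outside $\widehat J$ then contribute at most $CH$. By (7), $|\widehat J|\le4H$.

For fixed $|J|\le4H$, Bernstein's inequality shows that $\mathcal B_J=\{\max_{u\in\mathcal U}\|X_Ju\|_2^2>CH\}$ has probability at most $e^{-6H}$. By (8), the indices in $\widehat J$ contribute at most $C\sqrt H\|\xi\|_2$. Each of these three conclusions fails with probability at most $e^{-2H}$.

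*c) Step 3. An exceptional subspace:* For (ii), let $\rho$ be a small absolute multiple of $\eta^{3/2}$. Put $K=3/\rho$ and $t_0=\sqrt{2/\eta}$.

Let $p_k$ be the orthonormal Hermite polynomials. For unit vectors, $\mathrm E[p_k(x^\top u)p_k(x^\top w)]=\langle u^{\otimes k},w^{\otimes k}\rangle$. Hence there are tensors $T_k$ with
$$\mathrm E[f_k(x)p_k(x^\top u)]=\langle T_k,u^{\otimes k}\rangle,\qquad\|T_k\|_F\le\|f_k\|_{L^2}\le K^{k-2}v,$$
where the last inequality is (5). View $T_k$ as a $d\times d^{k-1}$ matrix and define
$$M=\sum_{k\ge1}2^{-k}(K^{k-2}v)^{-2}\,T_kT_k^\top.$$
Then $\operatorname{tr}M\le1$ and $|\langle T_k,u^{\otimes k}\rangle|\le2^{k/2}K^{k-2}v\sqrt{u^\top Mu}$.

Use the expansion $e^{tz-t^2/2}=\sum_kt^kp_k(z)/\sqrt{k!}$, with $t\zeta$ in place of $t$. It can be integrated termwise because $\zeta$ is bounded. For $0\le t\le t_0$,
$$\mathrm E\,e^{t\zeta x^\top u-t^2\zeta^2/2}\le1+C_\eta v\sqrt{u^\top Mu},\qquad C_\eta=\sum_{k\ge1}\frac{(\sqrt2\,t_0K)^k}{K^2\sqrt{k!}}<\infty.$$

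Let $V$ be spanned by the eigenvectors of $M$ with eigenvalues above $(\rho/C_\eta)^2$. It is deterministic, and $\dim V\le(C_\eta/\rho)^2$. For $u\perp V$ with $\|u\|_2\le1$,
$$\mathrm E\,e^{t\zeta x^\top u-t^2\zeta^2/2}\le e^{\rho v},\qquad0\le t\le t_0.\tag{9}$$
For $\|u\|_2<1$, this follows from the unit-vector case with $t\|u\|_2$ in place of $t$.

*d) Step 4. The good event:* Let $P$ be the orthogonal projection onto $V$, and write $u'=u-Pu$. Let $\mathcal G$ be a grid of $[0,t_0]$ with spacing at most $\rho$ that contains both endpoints.

Since $1\le m\le c_\eta H$, a small enough $c_\eta$ ensures that $\dim V\le\rho^2H$ and that $|\mathcal G|^m$ and $2^m5^{\dim V}$ are at most $e^{\rho^2H/2}$. With probability at least $1-Ce^{-c\rho^2H}$,
$$\sum_j\zeta_j^2\le2H,\qquad|\widehat J|\le\rho^2H,\qquad\sup_{\omega\in[0,1]^m}\Big\|\sum_j\omega_{i(j)}\zeta_jPx_j\Big\|_2\le C\rho H.\tag{10}$$
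These follow, respectively, from Chernoff's bound, from (7), and from (6) with $z=\rho^2H$ on a $1/2$-net of the unit sphere of $V$.

Fix $J$ with $|J|\le\rho^2H$. For $u\in\mathcal U$ and $(t_1,\dots,t_m)\in\mathcal G^m$, put
$$Z=\sum_{j\notin J}\Big(t_{i(j)}\zeta_jx_j^\top u'-\tfrac12t_{i(j)}^2\zeta_j^2\Big)+\tfrac12\|X_Ju'\|_2^2.$$
Independence, (9), Jensen's inequality, and the chi-square moment generating function give
$$\mathrm E\,e^{(1-\rho)Z}\le e^{\rho H}\rho^{-|J|/2}\le e^{2\rho H}.$$
Thus $\mathrm P(Z>(1+10\rho)H)\le e^{-H-6\rho H}$. The Gaussian operator-norm bound also gives $\|X_JP\|_2\le3\rho\sqrt H$, except with probability $e^{-\rho^2H/2}$.

Let $\mathcal B_J$ be the event that this norm bound fails or that some such $Z$ exceeds $(1+10\rho)H$. Then $\mathrm P(\mathcal B_J)\le2e^{-\rho^2H/2}$, and (8) yields $\mathrm P(\mathcal B_{\widehat J})\le2e^{-\rho^2H/8}$.

*e) Step 5. Proof of (ii):* Assume (10) and the complement of $\mathcal B_{\widehat J}$. Given an admissible $\xi$, put
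$$t=\sqrt{2H/(\|\xi\|_2^2+\eta H)}\le t_0,\qquad\phi=t\xi,$$
so that $\|\phi\|_2^2\le2H$.

In $\langle\phi,Xu'\rangle-\frac12\|\phi\|_2^2$, the indices in $\widehat J$ contribute at most $\frac12\|X_{\widehat J}u'\|_2^2$. The other indices of agent $i$ contribute a concave quadratic in $t\omega_i\in[0,t_0]$. Its maximum is attained at an endpoint or a stationary point. It therefore exceeds the maximum over $\mathcal G$ by at most $\frac12\rho^2\sum_{j:i(j)=i}\zeta_j^2$. Consequently,
$$\langle\phi,Xu'\rangle\le H+(1+10\rho)H+\rho^2H.$$
Moreover, (10) and the bound on $X_{\widehat J}P$ give
$$\langle\phi,XPu\rangle\le Ct_0\rho H+5\rho H.$$
By the choice of $\rho$, the two bounds sum to at most $2(1+\eta)H$. Divide by $t$, and decrease $c_\eta$ to absorb the constants in the probability. ∎

**Lemma 2.** *Suppose that Assumption 1 holds, and fix $0<\eta\le\gamma\le1/10$. Consider the inequality*
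$$\langle X^\top\xi,\Delta\rangle\le\lambda_\xi\big(\|\Delta_{\mathcal S^c}\|_1+b\sqrt s\|\Delta\|_2\big),\qquad\lambda_\xi=a\sqrt{(\|\xi\|_2^2+\eta Nv)D/s}.\tag{11}$$
*In each case below, it holds for all $\Delta\in\mathbb R^d$ and all $\xi$ admissible at a level $\alpha_0\le C\sqrt{vN/D}$. Constants here may also depend on $\gamma,\eta$.*

(i) *If $m\le2D$, it holds with a constant $a$ and $b=2$, with probability at least $1-e^{-4D}$.*

(ii) *Under Assumption 2 and $m\ll D$, it eventually holds with $a=1+3\gamma$ and $b=3\gamma$, with probability at least $1-e^{-cD}$.*

*Proof.* For (ii), let $k=\lceil\gamma^2s\rceil$. Let $\mathcal U$ consist of $\gamma$-nets of the unit spheres on $\mathcal S$ and on every support of size $k$. Since $d/s\to\infty$, eventually
$$|\mathcal U|\le\binom dk(3/\gamma)^k+(3/\gamma)^s\le e^H,\qquad H=(1+\gamma)k\log(ed/s).$$

Put $g=X^\top\xi$. We have $(1+\gamma)^{3/2}/(1-\gamma)\le1+3\gamma$. Lemma 1(ii) therefore bounds both $\|g_{\mathcal S}\|_2$ and the Euclidean norm of the $k$ largest entries of $g$ by $\sqrt k\lambda_\xi$. All remaining entries are then at most $\lambda_\xi$ in modulus. This proves (11), because eventually $2\sqrt k\le3\gamma\sqrt s$.

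For (i), use $k=s$, $1/2$-nets, $H=3D$, and Lemma 1(i). ∎

Define the cone $\mathcal K=\{\Delta:\|\Delta\|_1\le4\gamma^{-1}\sqrt s\|\Delta\|_2\}$, and put $W(\omega)=n\sum_i\omega_i$.

**Lemma 3.** *Under Assumption 1, for a fixed set $I$ of rows, with probability at least $1-3e^{-z^2}$,*
$$\big|\|X_I\Delta\|_2-\sqrt{|I|}\,\|\Delta\|_\Sigma\big|\le C(\gamma^{-1}\sqrt D+z)\|\Delta\|_2\quad\text{for all }\Delta\in\mathcal K.\tag{12}$$
*If $m\le2D$, then with probability at least $1-e^{-4D}$, for all $\omega\in[0,1]^m$ and $\Delta\in\mathcal K$,*
$$\Big|\Big(\sum_i\omega_i\|X_i\Delta\|_2^2\Big)^{1/2}-\sqrt{W(\omega)}\,\|\Delta\|_\Sigma\Big|\le C\gamma^{-1}\sqrt D\,\|\Delta\|_2.\tag{13}$$

*Proof.* We use the matrix deviation inequality [23]. If $Y$ has $k$ independent isotropic sub-Gaussian rows and $U$ is a bounded set containing $0$, then with probability at least $1-3e^{-z^2}$,
$$\sup_{u\in U}\big|\|Yu\|_2-\sqrt k\|u\|_2\big|\le C\Big(w(U)+z\sup_{u\in U}\|u\|_2\Big),$$
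where $w$ is the Gaussian width. The set $U=\Sigma^{1/2}\{\Delta\in\mathcal K:\|\Delta\|_2\le1\}$ has width at most $C\gamma^{-1}\sqrt D$. This gives (12).

Apply (12) with $z^2=7D$ to all $2^m$ unions of agents. For $I(t)=\{j:\omega_{i(j)}>t\}$,
$$\sum_i\omega_i\|X_i\Delta\|_2^2=\int_0^1\|X_{I(t)}\Delta\|_2^2\,dt,\qquad W(\omega)=\int_0^1|I(t)|\,dt.$$
The triangle inequality in $L^2[0,1]$ gives (13). ∎

**Lemma 4.** *Let $F$ be convex and differentiable, with $\nabla F(\theta^\star)=-X^\top\xi$. Assume (11) with $b\le2$, and let $\lambda\ge(1+\gamma)\lambda_\xi$. Let $\widehat\theta$ minimize either $F+\lambda\|\cdot\|_1$, or $F$ subject to $\|\theta\|_1\le\|\theta^\star\|_1$. Then every $\Delta=t(\widehat\theta-\theta^\star)$ with $0<t\le1$ lies in $\mathcal K$ and satisfies*
$$\langle\nabla F(\theta^\star+\Delta)-\nabla F(\theta^\star),\Delta\rangle\le(1+b)\lambda\sqrt s\|\Delta\|_2.$$

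*Proof.* First let $t=1$. In both cases, optimality gives
$$\langle\nabla F(\widehat\theta),\Delta\rangle\le\lambda(\|\theta^\star\|_1-\|\widehat\theta\|_1)\le\lambda(\|\Delta_{\mathcal S}\|_1-\|\Delta_{\mathcal S^c}\|_1).$$
Adding (11) and using convexity,
$$0\le\langle\nabla F(\widehat\theta)-\nabla F(\theta^\star),\Delta\rangle\le(1+b)\lambda\sqrt s\|\Delta\|_2-\frac{\gamma\lambda}{1+\gamma}\|\Delta_{\mathcal S^c}\|_1.$$
Both claims follow. Monotonicity of $\nabla F$ along the segment extends them to $t<1$. ∎

### D. Proof of Theorem 3

Fix $\gamma\in(0,1/10]$. Let $F$ be the objective in (1), and put $\xi_j=\ell_\alpha'(\varepsilon_j)$. Apply Lemma 2(ii) with $\eta=\gamma$, treating all samples as one agent. By (2), eventually $\alpha\ge\alpha_0$, so $\xi$ is admissible.

Chernoff's bound gives $\|\xi\|_2^2\le(1+\gamma)Nv$, except with probability $\exp(-\gamma^2Nv/(3\alpha^2))=o(\delta)$. Thus Lemma 4 applies with $\lambda=(1+6\gamma)\sqrt{NvD/s}$.

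There are $e^{o(N)}$ row sets $I$ with $|I^c|\le16Nv/\alpha^2$, since this quantity is $o(N)$. By (12) and a union bound, with probability at least $1-3e^{-D}$,
$$\|X_I\Delta\|_2^2=(1+o(1))N\|\Delta\|_2^2$$
uniformly over these sets and over $\Delta\in\mathcal K$. The total failure probability is $o(\delta)$.

Choose $t$ in Lemma 4 so that $\|\Delta\|_2=\min\{\|\widehat\theta_{\rm H}-\theta^\star\|_2,\sqrt v\}$. Let
$$I=\{j:|\varepsilon_j|\le\alpha/2,\ |x_j^\top\Delta|\le\alpha/2\}.$$
Then $|I^c|\le4(\|\xi\|_2^2+\|X\Delta\|_2^2)/\alpha^2\le16Nv/\alpha^2$. The loss is quadratic along the segment for $j\in I$, and it is convex for all other $j$. Hence
$$(1-o(1))N\|\Delta\|_2^2\le\|X_I\Delta\|_2^2\le(1+3\gamma)\lambda\sqrt s\|\Delta\|_2.$$
It follows that $\|\Delta\|_2^2\le(1+C\gamma)r_*<v$, so $\Delta$ is the full estimation error.

The same argument applies to a minimizer of $F+\lambda\|\cdot\|_1$. Letting $\gamma$ decrease slowly and using Theorem 2 completes the proof. ∎

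### E. Proof of Theorem 4

Put $L=1+\log\Gamma$, $\eta=\gamma^3/8$, and $\sigma_i^2=\|\varepsilon_{(i)}\|_2^2/n$. Take $a,b$ from the relevant part of Lemma 2. In both parts of the theorem, we may assume that $N/(LD)$ exceeds any given constant depending on $\gamma$ and the design constants.

*a) Step 1. The good event:* The $\sigma_i^2$ are independent and have mean at most $v$. Markov's inequality gives, with probability at least $1-\delta/(1+\gamma)$,
$$\prod_i(\sigma_i^2+\gamma v)\le v_1^m,\qquad v_1=(1+\gamma)^2\Gamma v.\tag{14}$$

By the Paley–Zygmund inequality, $\mathrm P(|x^\top\theta^\star|\ge\|\theta^\star\|_\Sigma/2)\ge2c$. If $\|\theta^\star\|_\Sigma^2\ge16v/c$, Chebyshev's inequality then gives $\mathrm P(|y|\ge\|\theta^\star\|_\Sigma/4)\ge c$. A binomial tail bound shows that, with probability at least $1-e^{-cN}$,
$$\|\theta^\star\|_\Sigma^2\le\frac CN\Big(Nv+n\sum_iQ_i(0)\Big).\tag{15}$$

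The bounds (11), (13), and (15) fail with total probability at most $3e^{-4D}\le\delta/11$ in part (i), and $o(\delta)$ in part (ii). Together with (14), they therefore hold with probability at least $1-\delta$. The rest of the proof is deterministic on this event.

*b) Step 2. Ideal weights:* Fix $\tau\ge\tau_*$, and put $\omega_i^\circ=\tau/(\tau+\sigma_i^2)$ and $z_i=\log((\sigma_i^2+\gamma v)/v_1)$. By (14), $\sum_iz_i\le0$. Also $1-z_i\le2L\log(1/\gamma)$. Since $(1-z)e^z\le1$,
$$(1-z_i)(\sigma_i^2+\tau)\le h_\tau:=v_1+2\tau L\log(1/\gamma).$$
Thus $\omega_i^\circ\ge\tau(1-z_i)/h_\tau$. Summing over $i$ and using $\tau_*=\gamma v\Gamma/L$ gives
$$W(\omega^\circ)\ge\frac{N\tau}{h_\tau}\ge\frac{\gamma N}{2L},\qquad h_{\tau_*}\le\big(1+3\gamma\log(1/\gamma)\big)\Gamma v.\tag{16}$$

By (13), any weights $\omega'\in[0,1]^m$ with $W(\omega')\ge\gamma N/(4L)$ satisfy
$$(1-\gamma)W(\omega')\|\Delta\|_\Sigma^2\le\sum_i\omega_i'\|X_i\Delta\|_2^2\le2W(\omega')\|\Delta\|_\Sigma^2,\qquad\Delta\in\mathcal K.\tag{17}$$

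*c) Step 3. Actual weights:* We prove by induction that every stage starts from an error $\Delta_0=\theta-\theta^\star$ with
$$\Delta_0\in\mathcal K,\qquad\|\Delta_0\|_\Sigma^2\le\gamma^2\tau.\tag{18}$$
At the first stage, this follows from sparsity and (15).

Assume (18), and put $q_i=\|X_i\Delta_0\|_2/\sqrt{n\tau}$. The triangle inequality gives
$$\Big|\sqrt{\tau+Q_i(\theta)}-\sqrt{\tau+\sigma_i^2}\Big|\le q_i\sqrt\tau,\qquad\text{so}\qquad(1+q_i)^{-2}\le\frac{\omega_i}{\omega_i^\circ}\le(1+q_i)^2.$$
By (17), $n\sum_i\omega_i^\circ q_i^2\le2\gamma^2W(\omega^\circ)$. Cauchy–Schwarz then yields
$$W\ge n\sum_i\omega_i^\circ(1-2q_i)\ge(1-3\gamma)W(\omega^\circ).\tag{19}$$

Hence (17) also applies to $\omega$, and $n\sum_i\omega_iq_i^2\le2\gamma^2W$. The vector $\xi_j=\omega_{i(j)}\varepsilon_j$ is admissible at every level. Since $\sigma_i^2\le\tau/\omega_i^\circ$,
$$\|\xi\|_2^2=n\sum_i\omega_i^2\sigma_i^2\le\tau n\sum_i\omega_i(1+q_i)^2\le(1+4\gamma)\tau W.$$
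Because $\Gamma/L^2\ge1/2$, we also have $\tau W\ge\gamma^2Nv/8$, which means $\eta Nv\le\gamma\tau W$. The value of $\lambda$ in Algorithm 1 is therefore at least $(1+\gamma)\lambda_\xi$.

*d) Step 4. Contraction:* Apply Lemma 4 to $F=\frac n2\sum_i\omega_iQ_i$. The new error $\Delta$ lies in $\mathcal K$, and (17) gives
$$(1-\gamma)\beta_lW\|\Delta\|_2^2\le(1+b)\lambda\sqrt s\|\Delta\|_2.$$
By (16) and (19),
$$\|\Delta\|_2^2\le\kappa\,h_\tau\frac DN,\qquad\kappa=\frac{a^2(1+b)^2(1+4\gamma)^2}{\beta_l^2(1-\gamma)^2(1-3\gamma)}.\tag{20}$$
Since $h_\tau\le2L\tau/\gamma$ and $N/(LD)$ is large, $\|\Delta\|_\Sigma^2\le\gamma^2\tau/2$. This is (18) for the next stage.

At the last stage, combine (20) with the bound on $h_{\tau_*}$ in (16). In part (i), $\kappa$ is a constant. In part (ii), we can take $\beta_l=1$, and $\kappa\le1+C\gamma$. ∎

### F. Proof of Corollary 1

Merging the agents into $m'$ groups of size $\lfloor m/m'\rfloor$, and discarding the remainder, preserves the LS-based property.

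For the first claim, if $m>2D$, take $m'=\lceil D\rceil$. At least half of the samples remain, and $\delta^{-1/m'}\le e$. Theorem 4(i) applies.

For (3), put $m'=\lceil\sqrt{D\log(1/\delta)}\rceil$, so that $m'\ll D$. If $m\le\sqrt{m'D}$, apply Theorem 4(ii) directly. Otherwise merge into $m'$ groups. This discards a vanishing fraction of the samples, and $\delta^{-1/m'}\to1$. Since $\gamma$ is arbitrary, $\mathcal M_\delta^{\rm LS}\le(1+o(1))\Gamma r_*$ in both cases. Theorems 2 and 3 now give (3). ∎
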